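# Open Sets of Classical-Quantum Channels on Which the Gel'fand–Pinsker Formula Needs No Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a classical-quantum channel whose random state is known non-causally to the sender and unknown to the receiver. Boche, Cai and Nötzel expressed its capacity as a regularized Gel'fand–Pinsker formula. We prove that the first term of this formula is exactly the capacity in three regimes, all for output states of full rank. In the first, the outputs are close to diagonal in a common basis. In the second, the set of available outputs depends weakly on the channel state. In both, the admissible distance is polynomial in the smallest output eigenvalue and the smallest state probability, and does not depend on the input alphabet. In the third regime, one channel state is sufficiently likely and the channel satisfies a condition that holds almost everywhere. In particular, the theorem of Gel'fand and Pinsker survives every sufficiently small quantum perturbation of a strictly positive classical channel. The proofs rest on a single-letter upper bound with two auxiliary classical receivers, which holds for all channels.

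## 1 Introduction

A sender wishes to transmit messages over a memoryless channel that depends on a random parameter, which she observes and the receiver does not. For classical channels, Shannon [1] found the capacity when the parameter is observed causally. Gel'fand and Pinsker [2] showed that it is $\max[I(U;Y)-I(U;S)]$ when the whole parameter sequence is known in advance.

Boche, Cai and Nötzel [3] treated channels with classical input and quantum output. They obtained a single-letter formula in the causal case. In the non-causal case they proved that $C^{(1)}=\max[I(U;B)-I(U;S)]$ is achievable and that the capacity $C$ is its regularization. The classical converse does not carry over, because its auxiliary variable contains past outputs, and these are now quantum systems.

Later treatments of the unassisted problem give information-spectrum [4] or regularized [5] expressions. Dupuis [6] has a single-letter formula for the entanglement-assisted problem. Bernard and Padakandla [7] recently evaluated $C^{(1)}$ for a noisy BB84 channel, and still describe $C$ by the regularization. To our knowledge, $C=C^{(1)}$ has been established only for commuting outputs and for channels where an elementary upper bound, such as the capacity with an informed receiver, happens to be attained.

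Caution is in order, since the related formula for classical-quantum wiretap channels is not additive [8]. On the other hand, the quantum and classical capacities of quantum channels without state were recently shown to be single-letter at low noise [9, 10]. We prove results of this kind for the channel with state, in different regimes and by a different method. For outputs of full rank, $C=C^{(1)}$ holds near every commuting channel and near every state-independent channel. For almost every channel it also holds once the state is close enough to deterministic.

Our converse compares the quantum receiver with a weaker and a stronger classical receiver. This is an instance of the auxiliary receiver approach of Gohari and Nair [11], and it uses the Csiszár sum identity three times. The resulting bound exceeds the Gel'fand–Pinsker expression by a correction term. We show that in our regimes the correction is never larger than the amount by which that expression falls short of its own maximum. This is why the conclusion is an equality.

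## 2 Notation

Alphabets are finite, Hilbert spaces are finite-dimensional and logarithms are natural. The set of distributions on $\mathbf A$ is $\mathfrak P(\mathbf A)$, and distributions are identified with diagonal matrices. We write $H$ for entropy and $D$ for relative entropy. The trace, Hilbert–Schmidt and operator norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. We put $\langle M,N\rangle=\operatorname{tr}M^*N$, so that $\langle r,e\rangle=\sum_zr(z)e(z)$ for a distribution $r$ and a function $e$.

A channel $W$ assigns to each $z=(s,x)\in\mathbf Z:=\mathbf S\times\mathbf X$ a state $\rho_z$ of a system $B$ of dimension $d\ge2$. For $r\in\mathfrak P(\mathbf Z)$ we write $r_{\mathbf S}$ for the marginal on $\mathbf S$ and set $W(r)=\sum_zr(z)\rho_z$. The set of all $W(r)$ is $\mathcal W$.

The channel is *$\mu$-faithful* if $\rho_z\ge\mu\mathbb 1$ for all $z$, where $\mu>0$. It is *faithful* if this holds for some $\mu>0$.

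For a $\mu$-faithful channel, $a\lesssim b$ means $a\le\mu^{-k}b$ with an absolute constant $k$, and $a=O(b)$ means $|a|\lesssim b$. Since $\mu\le1/d\le1/2$, this notation absorbs absolute constants and powers of $d$.

## 3 Definitions and preliminary results

For $\rho>0$ and $\alpha\in[0,1]$, the map $J_{\rho,\alpha}(N)=\alpha\rho N+(1-\alpha)N\rho$ is positive definite with respect to $\langle\cdot,\cdot\rangle$. We use the standard representation of the Bogoliubov–Kubo–Mori metric (see [12]): for Hermitian $\Delta$,

$$g_\rho(\Delta):=\int_0^1\langle\Delta,J_{\rho,\alpha}^{-1}\Delta\rangle\,d\alpha=-\frac{d^2}{da^2}H(\rho+a\Delta)\Big|_{a=0}.\tag{1}$$

Taylor's formula gives, for states $\rho>0$ and $\rho'=\rho+\Delta$,

$$D(\rho'\|\rho)=\int_0^1(1-a)\,g_{\rho+a\Delta}(\Delta)\,da.\tag{2}$$

Since $J_{\rho,\alpha}$ is linear and monotone in $\rho$,

$$\rho\le a\rho'\quad\Longrightarrow\quad J_{\rho',\alpha}^{-1}\le aJ_{\rho,\alpha}^{-1}\ \text{ and }\ g_{\rho'}\le a\,g_\rho.\tag{3}$$

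We use Pinsker's inequality $\|\rho'-\rho\|^2\le2D(\rho'\|\rho)$ throughout. States $\rho,\rho'\ge\mu\mathbb 1$ also satisfy

$$D(\rho'\|\rho)\le\frac{\|\rho'-\rho\|_2^2}{2\mu},\qquad\|\log\rho'-\log\rho\|_2\le\frac{\|\rho'-\rho\|_2}{\mu}.\tag{4}$$

**Definition 1 (Auxiliary receivers).** Let $T$ and $Y$ be classical channels with input alphabet $\mathbf Z$. We use the same letters for their outputs.

* $T$ is an *upper receiver* for $W$ if there are states $\tau_t$ with $\rho_z=\sum_tT(t|z)\tau_t$ for all $z$.
* $Y$ is a *lower receiver* for $W$ if $I(V;Y|R)\le I(V;B|R)$ for every joint state of classical variables $V,Z$ and a quantum system $R$. Here $Y$ and $B$ are obtained by applying the respective channel to $Z$.

The second condition is the completely less noisy order [13]. The choice $T=Z$ is always an upper receiver. By data processing, every measurement of $B$ is a lower receiver. We need finer choices, which are constructed in the Appendix.

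**Lemma 1.** *Let $0<\mu\le1/d$. There are finitely many states $\tau_t\ge\frac\mu4\mathbb 1$ and, for every state $\rho\ge\mu\mathbb 1$, a distribution $T_\rho$ such that*

$$\sum_tT_\rho(t)\tau_t=\rho,\qquad D(T_\rho\|T_{\rho'})\lesssim\|\rho-\rho'\|^2.$$

Put $\kappa=\mu^5/4$. We call a pair $(\Pi,\gamma)$ *admissible* in two cases:

* $\Pi$ is the identity map and $\gamma=0$.
* $\Pi$ deletes the diagonal of a matrix in a fixed orthonormal basis, and $\gamma=\max_z\|\Pi\rho_z\|$.

**Lemma 2.** *There is an absolute constant $c_0$ with the following property. Let $W$ be $\mu$-faithful and let $(\Pi,\gamma)$ be admissible with $\gamma\le\mu^{c_0}$. Then there is a linear map $Y$ such that $z\mapsto Y\rho_z$ is a lower receiver and, for all $\rho,\rho',\rho''\in\mathcal W$,*

$$D(\rho'\|\rho)-D(Y\rho'\|Y\rho)\le(1-2\kappa)D(\rho''\|\rho)+O\big(\|\Pi(\rho'-\rho'')\|^2+\gamma D(\rho'\|\rho)\big).\tag{5}$$

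## 4 Operational Definitions

The channel states are i.i.d. with distribution $p$. Letters of probability zero are removed from $\mathbf S$, so that $\beta:=\min_sp(s)>0$.

**Definition 2 (Non-causal code).** A code of length $n$ consists of a message set $\{1,\dots,M_n\}$, a stochastic encoder $(m,s^n)\mapsto x^n$ and a POVM $\{D_m\}$ on $B^n$. Its error is the average of $1-\operatorname{tr}(D_m\bigotimes_i\rho_{s_i,x_i})$ over a uniform message, the independent state sequence and the encoder.

**Definition 3 (Capacity).** $C(W,p)$ is the supremum of $\liminf\frac1n\log M_n$ over sequences of codes whose error tends to zero.

Let

$$C^{(1)}(W,p)=\max\,[I(U;B)-I(U;S)],$$

where the maximum is over classical $(U,S,X)$ with $S\sim p$, and $B$ is in the state $\rho_{S,X}$. By [3, Theorem 2], one may take $|\mathbf U|\le2|\mathbf Z|$, and

$$C(W,p)=\sup_n\tfrac1nC^{(1)}(W^{\otimes n},p^{\otimes n})=\lim_{n\to\infty}\tfrac1nC^{(1)}(W^{\otimes n},p^{\otimes n}).\tag{6}$$

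## 5 Main Results

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $W$ be $\mu$-faithful, and assume one of the following conditions.*

*(a) In some orthonormal basis, the off-diagonal part of every $\rho_{s,x}$ has trace norm at most $\mu^c\beta^2$.*

*(b) For all $s,s',x$ there is an $x'$ with $\|\rho_{s,x}-\rho_{s',x'}\|\le\mu^c\beta^4$.*

*(c) $d=2$, and every $\rho_{s,x}$ has a Bloch vector of length at most $\beta/20$.*

*Then*

$$C(W,p)=C^{(1)}(W,p).$$

**Remark 1.** Product distributions show that every term of the sequence in (6) is at least $C^{(1)}(W,p)$. Under the conditions of the theorem, the sequence is therefore constant. By (a) and (b), this happens on an open neighbourhood of every faithful commuting channel and of every faithful state-independent channel. Condition (b) does not require the outputs to be close to commuting.

**Remark 2.** Let $W$ be arbitrary, possibly with pure outputs. The depolarized channel with outputs $a\rho_z+(1-a)\mathbb 1/d$ satisfies (a) whenever $0\le a\le\frac12(2d)^{-c}\beta^2$.

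**Remark 3.** Non-causal knowledge can be strictly useful in these neighbourhoods. A binary memory cell that is stuck at $0$ or at $1$ with probability $1/4$ each has $C^{(1)}=\frac12\log2$ [14]. Its causal capacity is that of a binary symmetric channel with crossover probability $1/4$, which is smaller. Both single-letter formulas are continuous in $W$. The gap therefore persists for a nearby faithful commuting channel and on a neighbourhood of it.

The next theorem puts no smallness condition on the outputs. Fix $s_0\in\mathbf S$. Let $\sigma_0$ be the average output of a capacity-achieving input distribution for the channel $x\mapsto\rho_{s_0,x}$; it is unique by strict concavity of $H$. Call $x_0$ *active* if it maximizes $x\mapsto D(\rho_{s_0,x}\|\sigma_0)$.

**Theorem 2.** *Let $W$ be faithful. Assume that, for every active $x_0$ and every $s\ne s_0$, the function*

$$x\mapsto\operatorname{tr}\rho_{s,x}(\log\rho_{s_0,x_0}-\log\sigma_0)$$

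*has a unique maximizer. Then there is an $\varepsilon>0$, depending on $W$, such that $C(W,p)=C^{(1)}(W,p)$ whenever $p(s_0)\ge1-\varepsilon$.*

**Remark 4.** The assumptions hold for Lebesgue-almost every $W$. This is clear for $|\mathbf X|=1$. Otherwise, almost every $W$ is faithful and has outputs $\rho_{s_0,x}$ that are not all equal. Then $\rho_{s_0,x_0}\ne\sigma_0$ for active $x_0$, so the difference of logarithms is not a multiple of $\mathbb 1$. With the outputs for $s_0$ fixed, ties occur only on finitely many hyperplanes.

Both theorems are derived from the following bound, which needs no assumption on $W$.

**Theorem 3.** *For every $(W,p)$, every lower receiver $Y$ and every upper receiver $T$,*

$$C(W,p)\le\max\,\big[I(U;B)-I(U;S)+I(V;B|U)-I(V;Y|U)\big].\tag{7}$$

*The maximum is over classical $(U,V,S,X)$ with $S\sim p$ and*

$$I(V;S|U)\le I(V;Y|U)+I(X;T|SUV).\tag{8}$$

*One may take $|\mathbf U|,|\mathbf V|\le|\mathbf Z|+2$.*

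**Remark 5.** For commuting outputs, measuring in a common eigenbasis turns (7) into the converse of Gel'fand and Pinsker. We do not claim that (7) is tight in general. The constant $c$ in Theorem 1 is not optimized and the neighbourhoods are small. Our exact results do not cover outputs of deficient rank.

## 6 Proofs

The direct parts of Theorems 1 and 2 are contained in (6), so only the converses need proof.

### Proof of Theorem 3

Fix a code with message $M$. Given $(M,Z^n)$, generate all $Y_i$ and $T_i$ independently from the respective $Z_i$, and prepare $B_i$ in the state $\tau_{T_i}$. The joint state of $MZ^nB^n$ is then the one produced by the code. Set

$$U_i=(M,Y^{<i},S^{>i}),\qquad V_i=T^{>i},\qquad R_i=(M,Y^{<i},B^{>i}).$$

Exchanging one coordinate at a time gives three telescoping sums:

$$H(S^n|M)-H(Y^n|M)=\sum_i[H(S_i|U_i)-H(Y_i|U_i)],\tag{9}$$

$$H(S^nT^n|M)-H(Y^n|M)=\sum_i[H(S_iT_i|U_iV_i)-H(Y_i|U_iV_i)],\tag{10}$$

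$$H(Y^n|M)-H(B^n|M)=\sum_i[H(Y_i|R_i)-H(B_i|R_i)].\tag{11}$$

The system $R_i$ is prepared from $U_iV_i$, so conditioning on $U_iV_iR_i$ gives the same entropies of $Y_i$ and $B_i$ as conditioning on $U_iV_i$. The inequality $I(U_iV_i;Y_i|R_i)\le I(U_iV_i;B_i|R_i)$ therefore reads

$$H(Y_i|R_i)-H(B_i|R_i)\le H(Y_i|U_iV_i)-H(B_i|U_iV_i).\tag{12}$$

Draw $i$ uniformly, and put $U=(i,U_i)$, $V=V_i$ and $Z=Z_i$. We have $H(B^n)\le nH(B)$ and $H(S^n|M)=nH(S)$. Thus (9), (11) and (12) give

$$\tfrac1nI(M;B^n)\le H(B)-H(S)+H(S|U)-H(Y|U)+H(Y|UV)-H(B|UV).$$

The right side is the objective in (7).

Next, subtract (9) from (10) and use $H(T^n|S^nM)\ge H(T^n|Z^nM)=nH(T|Z)$. This gives

$$H(T|Z)\le H(ST|UV)-H(Y|UV)-H(S|U)+H(Y|U),$$

which is (8). Fano's inequality and the Holevo bound now yield (7).

For the cardinality bounds, first fix $u$. Apply Carathéodory's theorem to preserve the averages over $v$ of the conditional law of $Z$, of $H(Y)-H(B)$, and of $H(S)-H(Y)+I(X;T|S)$. These are $|\mathbf Z|+1$ real quantities, so $|\mathbf Z|+2$ values of $v$ suffice. Then apply it to $u$, preserving the law of $Z$ and the average contributions to (7) and (8). The maximum is attained by compactness. ∎

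### Structure of optimizers

From now on $W$ is $\mu$-faithful. We write $r_u$ and $r_{uv}$ for the conditional laws of $Z$, and $\rho_u=W(r_u)$, $\rho_{uv}=W(r_{uv})$.

Fix a maximizer for $C^{(1)}(W,p)$, with average output $\sigma$, and let $\psi(r)=D(W(r)\|\sigma)+H(r_{\mathbf S})$. Every $(U,S,X)$ with $S\sim p$ satisfies

$$I(U;B)-I(U;S)=\mathbb E\,\psi(r_U)-D(\mathbb E\rho_U\|\sigma)-H(p).\tag{13}$$

Mix the fixed ensemble $\{r_u\}$ with any other feasible ensemble, giving the latter weight $a$. The middle term of (13) is of second order in $a$. Hence the fixed ensemble also maximizes $\mathbb E\,\psi(r_U)$.

The supremum of $\mathbb E\,\psi(r_U)$ is a finite concave function of the law of $S$. It has a supporting linear function $\langle\cdot,\ell\rangle$ at the interior point $p$. Define

$$\Phi(r)=\langle r_{\mathbf S},\ell\rangle-\psi(r).$$

Then $\Phi\ge0$, and $\Phi$ vanishes on the members of the fixed ensemble. By (13), whenever $S\sim p$,

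$$I(U;B)-I(U;S)\le C^{(1)}(W,p)-\mathbb E\,\Phi(r_U).\tag{14}$$

The following quantities are those of the Blahut–Arimoto method; see [14] for classical channels with state. For $\rho\in\mathcal W$ put

$$L_\rho=\log\rho-\log\sigma,\qquad h_\rho(s)=\max_x\operatorname{tr}\rho_{s,x}L_\rho,\qquad\Lambda_\rho=\log\sum_s\exp(h_\rho(s)-\ell(s)),$$

$$G_\rho(s)=\exp(h_\rho(s)-\ell(s)-\Lambda_\rho),\qquad e_\rho(s,x)=h_\rho(s)-\operatorname{tr}\rho_{s,x}L_\rho-\Lambda_\rho.$$

Let $f_\rho(s)$ be a maximizer in the definition of $h_\rho(s)$. Let $r^*_\rho$ be the distribution with mass $G_\rho(s)$ on $(s,f_\rho(s))$.

**Lemma 3.** *For all $\rho\in\mathcal W$, $r\in\mathfrak P(\mathbf Z)$ and $s,s',x$,*

$$\Phi(r)=D(r_{\mathbf S}\|G_\rho)+\langle r,e_\rho\rangle-D(W(r)\|\rho),\tag{15}$$

$$0\le e_\rho(s',f_\rho(s'))\le e_\rho(s,x),\tag{16}$$

$$\mu^2p(s)\le G_\rho(s)\le\mu^{-2}p(s),\tag{17}$$

$$\|\rho_{s,x}-\rho_{s,f_\rho(s)}\|^2\le8\,G_\rho(s)^{-2}e_\rho(s,x).\tag{18}$$

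*Proof.* Identity (15) follows by inserting $e_\rho(s,x)=\ell(s)+\log G_\rho(s)-\operatorname{tr}\rho_{s,x}L_\rho$. Since $\Phi\ge0$, it implies

$$r_{\mathbf S}=G_\rho\quad\Longrightarrow\quad D(W(r)\|\rho)\le\langle r,e_\rho\rangle.\tag{19}$$

For $r=r^*_\rho$ the right side is $-\Lambda_\rho$, so $-\Lambda_\rho\ge0$. As $e_\rho(s',f_\rho(s'))=-\Lambda_\rho$, this proves (16).

For $\rho,\rho'\in\mathcal W$ we have $\|\log\rho-\log\rho'\|_\infty\le\log(1/\mu)$. The same bound then holds for $|h_\rho-h_{\rho'}|$ and $|\Lambda_\rho-\Lambda_{\rho'}|$, so

$$\mu^2G_{\rho'}\le G_\rho\le\mu^{-2}G_{\rho'}.$$

For a member $r$ of the optimal ensemble, (15) at $\rho=W(r)$ and (16) force $r_{\mathbf S}=G_{W(r)}$. Hence $p$ is an average of distributions $G_{\rho'}$, and (17) follows.

Finally, obtain $r$ from $r^*_\rho$ by moving the mass at $(s,f_\rho(s))$ to $(s,x)$. By (16), (19) and Pinsker's inequality, both $W(r)$ and $W(r^*_\rho)$ lie within $\sqrt{2e_\rho(s,x)}$ of $\rho$. Their difference is $G_\rho(s)(\rho_{s,x}-\rho_{s,f_\rho(s)})$. This gives (18). ∎

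### A criterion for equality

**Lemma 4.** *There is an absolute constant $c_1\ge c_0$ with the following property. Let $(\Pi,\gamma)$ be admissible, $A\ge1$ and $\eta\ge0$. Assume that for every $\rho\in\mathcal W$:*

*(G) $\|\rho_{s,x}-\rho_{s,f_\rho(s)}\|^2\le A\,e_\rho(s,x)$ for all $s,x$.*

*(E) For every $r\in\mathfrak P(\mathbf Z)$ there is an $r'\in\mathfrak P(\mathbf Z)$ with $r'_{\mathbf S}=G_\rho$ and*

$$\langle r',e_\rho\rangle\le(1+\kappa)\langle r,e_\rho\rangle,\qquad\|\Pi(W(r)-W(r'))\|^2\le\eta\,D(r_{\mathbf S}\|G_\rho).$$

*If $A(\eta+\gamma)\le\mu^{c_1}$, then $C(W,p)=C^{(1)}(W,p)$.*

*Proof.* Take the upper receiver $z\mapsto T_{\rho_z}$ of Lemma 1 and the lower receiver of Lemma 2. Let $(U,V,S,X)$ be feasible in Theorem 3, and put $\bar\Phi=\mathbb E\,\Phi(r_U)$. By (7) and (14), it suffices to prove

$$I(V;B|U)-I(V;Y|U)\le\bar\Phi.\tag{20}$$

Write $G_u,e_u,f_u$ for the objects belonging to $\rho_u$. By (15),

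$$\bar\Phi=\mathbb E\,D(r_{U,\mathbf S}\|G_U)+\mathbb E\langle r_U,e_U\rangle,\tag{21}$$

and both terms are nonnegative.

*Step 1: the information in $V$ is controlled by $\bar\Phi$.* The variational formula for mutual information, Lemma 1 and (G) give

$$I(X;T|SU)\le\mathbb E\,D\big(T_{\rho_{S,X}}\,\big\|\,T_{\rho_{S,f_U(S)}}\big)\lesssim A\bar\Phi.\tag{22}$$

Each $\tau_t$ can be written as $(1-\frac\mu4)\tau'_t+\frac\mu4\mathbb 1/d$ with a state $\tau_t'$. Convexity of the Holevo quantity in the channel and data processing give

$$I(V;Y|U)\le I(V;B|U)\le(1-\tfrac\mu4)I(V;T|U)\le(1-\tfrac\mu4)I(V;S|U)+I(V;T|SU).$$

Insert this into (8) and use $I(V;T|SU)+I(X;T|SUV)=I(X;T|SU)$. The result is $\frac\mu4I(V;S|U)\le I(X;T|SU)$. Therefore

$$I(V;S|U)\lesssim A\bar\Phi,\qquad I(V;B|U)\lesssim A\bar\Phi.\tag{23}$$

*Step 2: comparison at a fixed state marginal.* Apply (E) with $\rho=\rho_u$ to $r_{uv}$, and let $\rho'_{uv}=W(r'_{uv})$. By (19) and (21),

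$$\mathbb E\,D(\rho'_{UV}\|\rho_U)\le(1+\kappa)\,\mathbb E\langle r_{UV},e_U\rangle\le(1+\kappa)\bar\Phi.\tag{24}$$

Also,

$$\mathbb E\,D(r_{UV,\mathbf S}\|G_U)=I(V;S|U)+\mathbb E\,D(r_{U,\mathbf S}\|G_U)\le I(V;S|U)+\bar\Phi.\tag{25}$$

Thus (E) and (23) give $\mathbb E\|\Pi(\rho_{UV}-\rho'_{UV})\|^2\lesssim A\eta\bar\Phi$.

Now apply (5) to $(\rho_u,\rho_{uv},\rho'_{uv})$ and average:

$$I(V;B|U)-I(V;Y|U)\le\big[(1-2\kappa)(1+\kappa)+O(A(\eta+\gamma))\big]\bar\Phi.$$

The first term in the bracket is at most $1-\kappa$. Since $\kappa=\mu^5/4$, a sufficiently large absolute constant $c_1$ gives (20). ∎

We will verify (E) as follows. Suppose that for all $s,x,s'$ we can choose $\hat x=\hat x(s,x,s')$ with

$$e_\rho(s',\hat x)\le(1+\kappa)e_\rho(s,x),\qquad\|\Pi(\rho_{s',\hat x}-\rho_{s,x})\|\le\lambda.\tag{26}$$

Draw $(S,X)\sim r$ and couple $S$ maximally to $S'\sim G_\rho$. Keep $(S,X)$ if $S'=S$, and replace it by $(S',\hat x(S,X,S'))$ otherwise. The resulting law $r'$ has marginal $G_\rho$, satisfies the first inequality of (E), and obeys

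$$\|\Pi(W(r)-W(r'))\|\le\tfrac\lambda2\|r_{\mathbf S}-G_\rho\|.\tag{27}$$

By Pinsker's inequality, (E) holds with $\eta=\lambda^2/2$. By (16), the choice $\hat x=f_\rho(s')$ always satisfies the first condition of (26), even without the factor $1+\kappa$.

### Converse part of Theorem 1

By (17) and (18), condition (G) holds with $A=8\mu^{-4}\beta^{-2}$.

*Case (a).* Let $\Pi$ delete the diagonal and take $\hat x=f_\rho(s')$. Then (26) holds with $\lambda=2\gamma$. Hence $A(\eta+\gamma)\lesssim\gamma\beta^{-2}\le\mu^c$, and Lemma 4 applies if $c$ is large enough.

*Case (b).* Let $\Pi$ be the identity and $\varepsilon=\mu^c\beta^4$. Given $s,x,s'$, choose $x'$ as in the assumption. Since $\|L_\rho\|_\infty\le1/\mu$, the assumption gives $h_\rho(s')\le h_\rho(s)+\varepsilon/\mu$, and so

$$e_\rho(s',x')\le e_\rho(s,x)+2\varepsilon/\mu.$$

If $e_\rho(s,x)\ge2\varepsilon/(\kappa\mu)$, take $\hat x=x'$. Otherwise take $\hat x=f_\rho(s')$. In the latter case $e_\rho(s',x')\lesssim\varepsilon$, so (G) gives $\|\rho_{s',\hat x}-\rho_{s',x'}\|^2\lesssim A\varepsilon$.

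In both cases (26) holds with $\lambda^2\lesssim A\varepsilon$. Hence $A\eta\lesssim\varepsilon\beta^{-4}=\mu^c$, and Lemma 4 applies if $c$ is large enough.

*Case (c).* The case $|\mathbf S|=1$ is covered by (b). We may therefore assume $\beta\le1/2$ and $\varepsilon:=\beta/20\le1/40$. We repeat the proof of Lemma 4 with explicit receivers. For a state with Bloch vector $b$, let

$$Y(k,\pm)=\frac{1\pm b_k}6,\qquad T(k,\pm)=\frac{1\pm3b_k}6,\qquad k=1,2,3.$$

Then $Y$ is a random Pauli measurement, and $T$ is an upper receiver whose states $\tau_t$ are the Pauli eigenstates.

Take two states of $\mathcal W$ with Bloch vectors $b,b'$. Their distance in trace norm is $|b-b'|$. By (2) and (4), their relative entropy, in units of $\frac12|b-b'|^2$, is at most $1/(1-\varepsilon)$ on $B$, at least $1/3$ on $Y$, and at most $3/(1-9\varepsilon^2)$ on $T$. With $w=\frac12\mathbb E\|\rho_{UV}-\rho_U\|^2$, this gives

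$$I(V;B|U)\le1.03\,w,\qquad I(V;B|U)-I(V;Y|U)\le0.7\,w.$$

For $\rho,\rho'\in\mathcal W$, the function $z\mapsto\operatorname{tr}\rho_z(\log\rho-\log\rho')$ stays within $2\varepsilon\operatorname{artanh}\varepsilon$ of a constant. The proof of (17) then yields $G_\rho\ge\exp(-4\varepsilon\operatorname{artanh}\varepsilon)\beta\ge0.99\beta$.

By (18) and the first inequality in (22), $I(X;T|SUV)\le I(X;T|SU)\le12.5\,\bar\Phi/\beta^2$. So (8) and (25) give

$$\mathbb E\,D(r_{UV,\mathbf S}\|G_U)\le1.03\,w+13\,\bar\Phi/\beta^2.$$

Use $\hat x=f_u(s')$, with $\Pi$ the identity and $\lambda=2\varepsilon$. Then (24) holds without the factor $1+\kappa$. The triangle inequality, Pinsker's inequality and (27) give

$$\sqrt w\le\sqrt{\bar\Phi}+\varepsilon\sqrt{1.03\,w+13\,\bar\Phi/\beta^2}.$$

If $\bar\Phi<0.7\,w$, the right side is less than $(0.84+0.155)\sqrt w$, which is impossible. Hence $0.7\,w\le\bar\Phi$, and (20) follows. ∎

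### Converse part of Theorem 2

Suppose that $C(W,p_j)\ne C^{(1)}(W,p_j)$ along a sequence with $p_j(s_0)\to1$. Passing to a subsequence, we may assume that all $p_j$ have the same support $\mathbf S$. We may also assume that the chosen optimal laws of $(U,S,X)$ converge. We verify the assumptions of Lemma 4 for large $j$, with $\Pi$ the identity.

Choosing $U=X$ independent of $S$ shows that $\liminf_jC^{(1)}(W,p_j)$ is at least the Holevo capacity $C_0$ of $x\mapsto\rho_{s_0,x}$. The limiting optimal law has $S=s_0$ and $I(X;B)\ge I(U;B)\ge C_0$. Therefore the optimal average outputs $\sigma_j$ converge to $\sigma_0$. By (17), for the distribution $p_j$ and every $\rho\in\mathcal W$,

$$1-G_\rho(s_0)\le\pi_j:=\mu^{-2}(1-p_j(s_0))+1/j\longrightarrow0.\tag{28}$$

*Condition (G) holds with $A$ independent of $j$.* For $s=s_0$ this follows from (18) and (28). For $s\ne s_0$, it suffices to bound $e_\rho(s,x)$ away from zero, uniformly over large $j$, all $\rho$ and all $x\ne f_\rho(s)$.

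Suppose there is no such bound. Along a further subsequence there are states $\rho_j\in\mathcal W$ with the same $f_{\rho_j}=f$, and fixed $s\ne s_0$ and $x\ne f(s)$, such that $e_{\rho_j}(s,x)\to0$. By (15), (16) and $\Phi\ge0$, both $\Phi(r^*_{\rho_j})$ and $D(W(r^*_{\rho_j})\|\rho_j)$ tend to zero. Here $\Phi$ and $e$ are those belonging to $p_j$. With (28) we obtain $\rho_j\to\rho_{s_0,x_0}$, where $x_0=f(s_0)$.

Obtain $r_j$ from $r^*_{\rho_j}$ by moving the mass at $(s_0,x_0)$ to an arbitrary $(s_0,x')$. Then

$$0\le\Phi(r_j)=\Phi(r^*_{\rho_j})+D(W(r^*_{\rho_j})\|\sigma_j)-D(W(r_j)\|\sigma_j).$$

In the limit, this shows that $x_0$ is active. Moreover,

$$0\le\operatorname{tr}(\rho_{s,f(s)}-\rho_{s,x})L_{\rho_j}\le e_{\rho_j}(s,x)\to0,\qquad L_{\rho_j}\to\log\rho_{s_0,x_0}-\log\sigma_0.$$

Thus $x$ and $f(s)$ both maximize the function in the theorem, contrary to the assumption.

*Condition (E) holds with $\eta\to0$.* Take $\hat x=f_\rho(s')$ and $\lambda=2$ in (27). We use a distribution-dependent Pinsker inequality of the kind studied in [15]. There is a set $N\not\ni s_0$ with $|r_{\mathbf S}(N)-G_\rho(N)|=\frac12\|r_{\mathbf S}-G_\rho\|$, and $G_\rho(N)\le\pi_j$. Data processing and (2) for binary distributions give

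$$D(r_{\mathbf S}\|G_\rho)\ge\tfrac14\|r_{\mathbf S}-G_\rho\|^2\int_0^1\frac{1-a}{\pi_j+a}\,da.$$

The integral tends to infinity, so (27) yields (E) with $\eta\to0$.

Lemma 4 now gives $C(W,p_j)=C^{(1)}(W,p_j)$ for large $j$, a contradiction. ∎

## 7 Appendix

### Proof of Lemma 1

Let $E_1,\dots,E_m$, with $m=d^2-1$, be an orthonormal basis of the traceless Hermitian matrices. Put $\delta=\mu/(6d)$ and

$$\tau_t=\mathbb 1/d+\delta\sum_kt_kE_k,\qquad\mathbf T=\{t\in\mathbb Z^m:\tau_t\ge\tfrac\mu4\mathbb 1\}.$$

For $t\in\mathbf T$ we have $|\delta t_k|\le1$. Hence $\log|\mathbf T|\le m\log(3/\delta)\lesssim1$.

Let $\varphi$ be the quadratic B-spline:

$$\varphi(a)=\begin{cases}\frac34-a^2,&|a|\le\frac12,\\ \frac12(\frac32-|a|)^2,&\frac12\le|a|\le\frac32,\\ 0,&\text{otherwise.}\end{cases}$$

Then $\sum_{j\in\mathbb Z}\varphi(a-j)=1$ and $\sum_jj\varphi(a-j)=a$, and $\sqrt\varphi$ is $1$-Lipschitz. For a state $\omega\ge\frac\mu2\mathbb 1$ define

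$$P_\omega(t)=\prod_k\varphi\big(\delta^{-1}\operatorname{tr}E_k\omega-t_k\big).$$

Under $P_\omega$, the mean of $\tau_t$ is $\omega$. On the support of $P_\omega$ we have $\|\tau_t-\omega\|_2\le\frac32\delta\sqrt m\le\mu/4$, so this support lies in $\mathbf T$.

The squared Hellinger distance $\sum_t(\sqrt{P(t)}-\sqrt{P'(t)})^2$ is subadditive on product distributions. In each coordinate at most six terms contribute. Between $P_\omega$ and $P_{\omega'}$ it is therefore at most $6\delta^{-2}\|\omega-\omega'\|_2^2$.

Let $\bar\tau$ be the uniform average of the $\tau_t$, $t\in\mathbf T$, and set

$$\omega(\rho)=\frac{\rho-\frac\mu2\bar\tau}{1-\frac\mu2}\ge\frac\mu2\mathbb 1,\qquad T_\rho(t)=\Big(1-\frac\mu2\Big)P_{\omega(\rho)}(t)+\frac{\mu}{2|\mathbf T|}.$$

Then $\sum_tT_\rho(t)\tau_t=\rho$. By joint convexity, the squared Hellinger distance between $T_\rho$ and $T_{\rho'}$ is $O(\|\rho-\rho'\|^2)$.

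Their likelihood ratio is at most $2|\mathbf T|/\mu$, whose logarithm is $O(1)$. We finish with the standard comparison

$$a\log a-a+1\le k\,(1+\max\{0,\log a\})(\sqrt a-1)^2,\qquad a>0.$$

It holds with an absolute constant $k$, because the ratio of the two functions has finite limits at $0$, $1$ and $\infty$. Inserting $a=T_\rho(t)/T_{\rho'}(t)$ and averaging with respect to $T_{\rho'}$ proves the lemma. ∎

### Proof of Lemma 2

**The case where $\Pi$ is the identity.** Let $Y$ be the measurement with operators $(\mathbb 1\pm E_k)/(2m)$, with $E_k$ and $m$ as above. For traceless Hermitian $\Delta$ we have $\|Y\Delta\|\ge\|\Delta\|_2/m$. Pinsker's inequality, (4) and $m\le\mu^{-2}$ give

$$D(Y\rho'\|Y\rho)\ge\mu m^{-2}D(\rho'\|\rho)\ge4\kappa D(\rho'\|\rho).$$

Moreover,

$$\begin{aligned}D(\rho'\|\rho)&=D(\rho''\|\rho)+D(\rho'\|\rho'')+\operatorname{tr}(\rho'-\rho'')(\log\rho''-\log\rho)\\&\le(1+\kappa)D(\rho''\|\rho)+O(\|\rho'-\rho''\|^2),\end{aligned}$$

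because by (4) the trace term is at most $\mu^{-1}\|\rho'-\rho''\|\sqrt{2D(\rho''\|\rho)}$. These two estimates give (5).

**The case where $\Pi$ deletes the diagonal.** Write $\Delta^\circ=\Delta-\Pi\Delta$ and $\gamma'=\gamma/\mu\le1/2$. Every $\rho\in\mathcal W$ has $\rho^\circ\ge\mu\mathbb 1$, and so

$$(1-\gamma')\rho^\circ\le\rho\le(1+\gamma')\rho^\circ.\tag{29}$$

Now let $m=d^2-d$, and let $F_1,\dots,F_m$ be an orthonormal basis of the Hermitian matrices with zero diagonal. Define

$$(Y_0\Delta)(y,k,\pm)=\frac{\Delta_{yy}\pm\sqrt\mu\operatorname{tr}F_k\Delta}{2m},\qquad1\le y\le d,\quad1\le k\le m.$$

For $\rho\in\mathcal W$, this is a probability distribution, and

$$(1-\gamma')\frac{\rho_{yy}}{2m}\le(Y_0\rho)(y,k,\pm)\le(1+\gamma')\frac{\rho_{yy}}{2m}.\tag{30}$$

Let $Y$ output the result of $Y_0$ with probability $\theta=(1-\gamma')/(1+\gamma')$, and an erasure symbol otherwise. The erasure symbol is omitted if $\theta=1$.

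*Step 1: $Y$ is a lower receiver.* The map $Y$ is not a measurement, so data processing does not apply. We compare entropy Hessians in the presence of a reference system, as is also done in [16].

Describe a state of $ZR$ by operators $\omega_z\ge0$ on $R$, with sum $\omega$. For a channel $N$ with outputs $N_z$ and any family $(\xi_z)$ of operators, write $\xi_N=\sum_zN_z\otimes\xi_z$. We must show that $H(\omega_W)-H(\omega_Y)$ is concave in $(\omega_z)$. By continuity, assume that all $\omega_z>0$. By (1), it suffices to show, for each $\alpha$ and each Hermitian direction $(\dot\omega_z)$, that

$$\langle\dot\omega_Y,J_{\omega_Y}^{-1}\dot\omega_Y\rangle\le\langle\dot\omega_W,J_{\omega_W}^{-1}\dot\omega_W\rangle,\tag{31}$$

where the index $\alpha$ is suppressed.

Put $K=J_\omega^{-1}\sum_z\dot\omega_z$ and $\xi_z=\dot\omega_z-J_{\omega_z}K$. Then $\sum_z\xi_z=0$. For every $N$ we thus have $\dot\omega_N=J_{\omega_N}(\mathbb 1\otimes K)+\xi_N$ and $\langle\mathbb 1\otimes K,\xi_N\rangle=0$. It follows that

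$$\langle\dot\omega_N,J_{\omega_N}^{-1}\dot\omega_N\rangle=\langle K,J_\omega K\rangle+q(N),\qquad q(N):=\langle\xi_N,J_{\omega_N}^{-1}\xi_N\rangle.$$

The first term does not depend on $N$. Define

$$\omega^y=\sum_z(\rho_z)_{yy}\,\omega_z,\qquad\xi^y=\sum_z(\rho_z)_{yy}\,\xi_z,\qquad\zeta_k=\sum_z(\operatorname{tr}F_k\rho_z)\,\xi_z,$$

$$q_1=\sum_y\langle\xi^y,J_{\omega^y}^{-1}\xi^y\rangle,\qquad q_2=\sum_k\langle\zeta_k,J_\omega^{-1}\zeta_k\rangle.$$

By (29), $\omega_W\le(1+\gamma')\Omega$, where $\Omega=\bigoplus_y\omega^y\le\mathbb 1\otimes\omega$. We have $\xi_W=\bigoplus_y\xi^y+\sum_kF_k\otimes\zeta_k$. The map $J_\Omega$ preserves both the block-diagonal and the block-off-diagonal matrices. Hence (3) gives

$$q(W)\ge\frac{q_1+q_2}{1+\gamma'}.$$

On the other hand, (30), (3) and the parallelogram law give

$$q(Y_0)\le\frac1{(1-\gamma')m}\sum_{y,k}\Big[\langle\xi^y,J_{\omega^y}^{-1}\xi^y\rangle+\mu\langle\zeta_k,J_{\omega^y}^{-1}\zeta_k\rangle\Big]\le\frac{q_1+q_2}{1-\gamma'},$$

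where we used $\omega^y\ge\mu\omega$ and $d\le m$. The erasure block of $\xi_Y$ vanishes, so $q(Y)=\theta q(Y_0)\le q(W)$. This proves (31).

*Step 2: proof of (5).* Fix $\rho\in\mathcal W$, and define the nonnegative quadratic form

$$Q(\Delta)=\tfrac12g_{\rho^\circ}(\Pi\Delta)\le\frac{\|\Pi\Delta\|_2^2}{2\mu}.$$

Let $\Delta=\rho'-\rho$ and $\rho_a=\rho+a\Delta$. By (29) and (3),

$$g_{\rho_a}(\Delta)=g_{\rho_a^\circ}(\Delta^\circ)+g_{\rho_a^\circ}(\Pi\Delta)+O(\gamma\|\Delta\|^2).$$

Each of $\rho_a^\circ$ and $\rho^\circ$ is at most $1+\|\Delta\|/\mu$ times the other, and $\|\Pi\Delta\|_2^2\le2\gamma\|\Delta\|$. Thus $g_{\rho_a^\circ}(\Pi\Delta)=2Q(\Delta)+O(\gamma\|\Delta\|^2)$. Integrating as in (2),

$$D(\rho'\|\rho)=D(\rho'^\circ\|\rho^\circ)+Q(\Delta)+O(\gamma\|\Delta\|^2).\tag{32}$$

By (30) and $\sum_y1/(\rho_a)_{yy}\ge d^2\ge m$,

$$g_{Y\rho_a}(Y\Delta)\ge\frac\theta{1+\gamma'}\Big[g_{\rho_a^\circ}(\Delta^\circ)+\mu\|\Pi\Delta\|_2^2\Big].$$

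Integrating again gives

$$D(Y\rho'\|Y\rho)\ge D(\rho'^\circ\|\rho^\circ)+\mu^2Q(\Delta)-O(\gamma\|\Delta\|^2).$$

Since $\mu^2\ge4\kappa$, the left side of (5) is at most $(1-4\kappa)Q(\rho'-\rho)+O(\gamma D(\rho'\|\rho))$. Next,

$$Q(\rho'-\rho)\le(1+\kappa)Q(\rho''-\rho)+(1+\kappa^{-1})Q(\rho'-\rho''),$$

and the last term is $O(\|\Pi(\rho'-\rho'')\|^2)$.

Finally, (32) for $\rho''$ and Pinsker's inequality give $Q(\rho''-\rho)\le(1+O(\gamma))D(\rho''\|\rho)$. The factor is at most $1+\kappa$ if $c_0$ is large enough. As $(1-4\kappa)(1+\kappa)^2\le1-2\kappa$, inequality (5) follows. ∎
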